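# Hybrid Samplers for Ill-Posed Inverse Problems: A Short Proof of the Herbei–McKeague Theorem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Posterior distributions in ill-posed inverse problems are often explored with the random-scan random-walk Metropolis (RSM) algorithm. Herbei and McKeague showed that this sampler is $V$-uniformly ergodic when the prior satisfies a coordinatewise light-tail condition and the observation model satisfies boundedness and monotonicity conditions. Their proof is a reduction to a theorem of Fort, Moulines, Roberts and Rosenthal. We give a short direct proof, under the same assumptions, that does not use that theorem. It rests on two pointwise inequalities, one for the likelihood and one for a single Metropolis step, and quotes only the general drift criterion for Markov chains. One of the two tail limits required of the prior turns out to be unnecessary.

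*Key words:* Bayesian regularization, drift condition, geometric ergodicity, Markov chain Monte Carlo, random-scan Metropolis

## 1. Introduction

In an ill-posed inverse problem, data $\mathbf y$ depend on a parameter $\phi\in\mathbb R^d$ through a forward map $f$ that has no stable inverse. A Bayesian analysis combines the likelihood $p(\mathbf y\mid f(\phi))$ with a prior $\pi(\phi)$ and explores the posterior by simulation, as in the ocean circulation study of McKeague *et al.* (2005). Since $f$ is often available only through a numerical solver, a useful convergence theorem should ask for no more than its qualitative properties.

Negative powers of the target density were used as drift functions for the full-dimensional Metropolis algorithm by Roberts & Tweedie (1996) and Jarner & Hansen (2000). The random-scan random-walk Metropolis (RSM) algorithm, which moves one coordinate at a time, was studied by Roberts & Rosenthal (1998) and Fort *et al.* (2003). The latter authors derive geometric ergodicity from limits of density ratios along subsequences, using a small negative power of the target; Łatuszyński *et al.* (2013) carry this argument over to adaptive samplers. Herbei & McKeague (2009, theorem 1) found conditions on the observation model and the prior under which the posterior satisfies the hypotheses of Fort *et al.* The only proof of their theorem known to us consists of that verification followed by the drift calculation of Fort *et al.*

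Our contribution is a single short argument in place of these two. The drift function and the use of subsequences are taken from Fort *et al.*, and the distinction between large and bounded dominant parameters is taken from Herbei and McKeague. The simplification comes from an elementary observation: after a Metropolis step, the target density is at least the *larger* of its values at the current and proposed points, multiplied by an independent uniform variable. This removes the analysis of acceptance and rejection regions, and it makes estimates for outward moves unnecessary. The observation model then enters through one inequality.

Section 2 states the assumptions and proves the theorem. Section 3 covers the weaker monotonicity assumption that arises in the oceanographic application, and section 4 compares the proof with the earlier one. The routine verification of irreducibility, aperiodicity and small sets is in section 5.

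## 2. Geometric ergodicity

### 2.1. Preliminaries

Let $p$ be a positive continuous probability density on $\mathbb R^d$. Let $q_1,\dots,q_d$ be symmetric densities on $\mathbb R$, each bounded away from zero near the origin. Write $e_1,\dots,e_d$ for the coordinate vectors and $|\cdot|$ for the Euclidean norm.

To make one RSM step from $\phi$, draw $I$ uniformly from $\{1,\dots,d\}$, then $Z$ from $q_I$, and independently $U$ uniformly from $(0,1)$. The proposal $\psi$ and the new state $\phi^+$ are

$$
\psi=\phi+Ze_I,\qquad 
\phi^+=\begin{cases}\psi&\text{if } p(\psi)\ge U p(\phi),\\ \phi&\text{otherwise.}\end{cases}
$$

The resulting kernel $K$ is reversible with respect to $p$, so $p$ is invariant.

Given $V:\mathbb R^d\to[1,\infty)$, an irreducible kernel with invariant law $p$ is *$V$-uniformly ergodic* if $p(V)<\infty$ and, for some $r>1$ and $R<\infty$,

$$
\sup_{|h|\le V}|K^nh(\phi)-p(h)|\le Rr^{-n}V(\phi),\qquad n\ge1 .
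$$

We shall obtain this for every $\phi$. A set $S$ is *small* if there are an $n$ and a non-zero measure $\nu$ with $K^n(\phi,\cdot)\ge\nu$ for all $\phi\in S$. We quote one result (Meyn & Tweedie, 1993, theorems 14.3.7 and 15.0.1).

**Drift criterion.** *Let $K$ be an irreducible, aperiodic Markov kernel with an invariant probability measure. Suppose that*

$$
KV\le\lambda V+b\mathbf 1_S \tag{1}
$$

*for a measurable $V:\mathbb R^d\to[1,\infty)$, a small set $S$ and constants $\lambda<1$, $b<\infty$. Then $K$ is $V$-uniformly ergodic.*

Assumptions A–E below are those of Herbei & McKeague (2009), with their lettering. The first is a tail condition on a density $w$ and will be imposed only on the factors of the prior.

**Assumption A.** There are $0\le\delta<\Delta\le\infty$ such that $\int_\delta^\Delta q_i(z)\,dz>0$ for every coordinate $i$ of $w$, and the following holds. Every sequence tending to infinity in norm has a subsequence $\{\phi^n\}$ and a coordinate $l$ with $|\phi_l^n|\to\infty$ and, for all real $z\in[\delta,\Delta]$,

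$$
\frac{w(\phi^n)}{w(\phi^n-\operatorname{sign}(\phi^n_l)ze_l)}\to0,
\qquad
\frac{w(\phi^n+\operatorname{sign}(\phi^n_l)ze_l)}{w(\phi^n)}\to0. \tag{2}
$$

### 2.2. Observation model assumptions

The data $\mathbf y$ are fixed, and $L(\phi)=p(\mathbf y\mid f(\phi))$ denotes the likelihood. The map $f$ takes values in a set $\mathbb M$ carrying a reflexive, transitive relation $\lesssim$. For vectors, $\phi\le\phi'$ means that $|\phi_i|\le|\phi'_i|$ for all $i$. The coordinates are divided into a *dominant* block $\phi_D$ and a remaining block $\phi_{-D}$.

**Assumption B.** (i) $L$ is positive, continuous and bounded. (ii) For some $\mu_0\in\mathbb M$, the relation $\mu_0\lesssim\mu\lesssim\mu'$ implies $p(\mathbf y\mid\mu')\le p(\mathbf y\mid\mu)$. (iii) For every $\mu_1\in\mathbb M$, $\inf_{\mu\lesssim\mu_1}p(\mathbf y\mid\mu)>0$.

**Assumption C.** There is a $\rho>0$ such that $\phi_D\le\phi_D'$ and $|\phi_D|\ge\rho$ together imply $\mu_0\lesssim f(\phi)\lesssim f(\phi')$.

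**Assumption D.** For all $\phi$, $f(\phi)\lesssim g(\phi_D)$, where $g$ is an $\mathbb M$-valued function for which $\phi_D\le\phi_D'$ implies $g(\phi_D)\lesssim g(\phi_D')$.

### 2.3. Prior model assumptions

**Assumption E.** The prior is $\pi(\phi)=\pi_D(\phi_D)\pi_{-D}(\phi_{-D})$. Both factors are positive continuous densities satisfying assumption A, with the same $\delta$ and $\Delta$.

From now on the target is the posterior $p\propto L\pi$. By assumptions B(i) and E, it is a positive continuous probability density, and

$$
\xi=\min_{1\le i\le d}\int_\delta^\Delta q_i(z)\,dz\in(0,\tfrac12].
$$

### 2.4. Ergodic result

**Theorem 1.** *Suppose that assumptions B–E hold and that each $q_i$ is symmetric and bounded away from zero near the origin. Then the posterior density $p$ is bounded, and its RSM sampler is $V$-uniformly ergodic with $V=(\sup p/p)^{s}$, for any $0<s<\xi/d$. The second limit in (2) may be omitted from the assumptions.*

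*Proof. The likelihood.* There is a constant $\kappa$ such that

$$
L(\phi')\le\kappa L(\phi)\qquad\text{whenever }\phi\le\phi'. \tag{3}
$$

Indeed, if $|\phi_D|\ge\rho$, then $L(\phi')\le L(\phi)$ by C and B(ii). If $|\phi_D|<\rho$, then $f(\phi)\lesssim g(\rho,\dots,\rho)$ by D. In that case $L(\phi)$ is at least a positive constant by B(iii), while $L(\phi')$ is at most a constant by B(i).

*Inward moves.* Let $|\phi^n|\to\infty$. One of the two blocks tends to infinity along a subsequence. Apply assumption A to the prior of that block, and thin the resulting subsequence so that $e=\operatorname{sign}(\phi_l^n)e_l$ is constant. For each $z\in[\delta,\Delta]$ we have $\phi^n-ze\le\phi^n$ once $|\phi^n_l|\ge z$, and then (3) gives

$$
\frac{p(\phi^n)}{p(\phi^n-ze)}\le\kappa\,\frac{\pi(\phi^n)}{\pi(\phi^n-ze)}\longrightarrow0. \tag{4}
$$

The limit is the first one in (2), since the prior of the other block cancels.

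It follows that $p$ is bounded. Otherwise, points $\phi^n$ maximizing $p$ over $\{|\phi|\le n\}$ would tend to infinity, and the left side of (4) would eventually be at least 1. Thus $V$ is well defined, continuous and at least 1.

*The drift.* Every Metropolis step satisfies

$$
p(\phi^+)\ge U\max\{p(\phi),p(\psi)\}. \tag{5}
$$

On acceptance, $p(\phi^+)=p(\psi)$ is at least $Up(\phi)$ and at least $Up(\psi)$. On rejection, $p(\phi^+)=p(\phi)$ is itself the maximum. Raise (5) to the power $-s$ and take expectations. As $U$ is independent of $\psi$ and $\mathbb E\,U^{-s}=1/(1-s)$,

$$
\frac{KV(\phi)}{V(\phi)}\le\frac1{1-s}\,\mathbb E\left[1\wedge\left(\frac{p(\phi)}{p(\phi+Ze_I)}\right)^{s}\right]. \tag{6}
$$

Choose $|\phi^n|\to\infty$ along which $KV/V$ tends to its upper limit at infinity, and pass to a subsequence satisfying (4). By the symmetry of $q_l$, the event $\{Ze_I=-ze\text{ for some }z\in[\delta,\Delta]\}$ has probability at least $\xi/d$. On this event the integrand in (6), evaluated at $\phi^n$, tends to zero. The integrand never exceeds 1, so bounded convergence yields

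$$
\limsup_{|\phi|\to\infty}\frac{KV(\phi)}{V(\phi)}\le\frac{1-\xi/d}{1-s}<1 .
$$

Hence $KV\le\lambda V$ outside some cube $S=[-t,t]^d$, with $\lambda<1$. On $S$, the function $KV\le V/(1-s)$ is bounded. This proves (1). By proposition 1 in section 5, $K$ is irreducible and aperiodic and $S$ is small, so the drift criterion applies. ∎

## 3. Application

In the oceanographic example of Herbei & McKeague (2009), $\phi_D$ specifies the boundary values of a discretized advection-diffusion equation and $\phi_{-D}$ specifies its coefficients. Monotonicity comes from linearity in the boundary values, which compares solutions having the *same* coefficients. It therefore concerns only pairs with $\phi_{-D}=\phi'_{-D}$. The original proof uses assumption C only for such pairs, and the present proof needs no more.

**Theorem 2.** *Theorem 1 remains true if assumption C is required only when $\phi_{-D}=\phi'_{-D}$, with $\rho$ not depending on $\phi_{-D}$.*

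*Proof.* Assumption C was used only for (3), and (3) only for the pairs $\phi^n-ze\le\phi^n$ in (4). If $\{\phi_D^n\}$ is unbounded, choose the dominant block when deriving (4). The two points then share their non-dominant components, and the proof of (3) stands.

If $\{\phi^n_D\}$ is bounded, increase $\rho$ beyond $\sup_n|\phi_D^n|$. The proof of (3) for these pairs then does not use C. The constant $\kappa$ now depends on the sequence, which does not affect (4). ∎

## 4. Discussion

The earlier proof bounds four likelihood ratios, for inward and outward moves in each of the two blocks. It then invokes the theorem of Fort *et al.* (2003). Their proof divides the increments into acceptance and rejection regions, bounds the resulting integrands for each coordinate kernel, and follows inward and outward increments separately in the selected direction.

Here (3) replaces the four bounds, and (5) replaces the division into regions. The half of (5) stating that $p(\phi^+)\ge Up(\phi)$ is familiar from the auxiliary-variable view of the Metropolis algorithm (see Higdon, 1998). Including $p(\psi)$ in the maximum lets the same inequality record the gain from a good proposal. All unfavourable moves together cost the factor $1/(1-s)$, while the inward moves gain the factor $1-\xi/d$.

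Like the original theorem, the result gives no numerical value for the rate $r$. We have not optimized the range of $s$: the theorem of Herbei and McKeague does not prescribe $V$, and the finer calculation of Fort *et al.* admits larger exponents.

## 5. Checking the small set condition

That bounded sets are small for the RSM algorithm is known (Roberts & Rosenthal, 1998). We include a proof so that the argument depends only on the drift criterion.

**Proposition 1.** *Let $p$ and $q_1,\dots,q_d$ be as in section 2.1, and let $S=[-t,t]^d$ with $t>0$. For every sufficiently large $n$ there is a $\beta_n>0$ such that*

$$
K^n(\phi,B)\ge\beta_n\operatorname{Leb}(B\cap S)\qquad\text{for all }\phi\in S\text{ and all Borel sets }B. \tag{7}
$$

*Consequently $S$ is small, and $K$ is Lebesgue-irreducible and aperiodic.*

*Proof.* Choose $c,\varepsilon>0$ with every $q_i\ge c$ on $[-\varepsilon,\varepsilon]$. Take an integer $m\ge2$ with $m\varepsilon>2t$, and let $n\ge md$. Let $a>0$ be the ratio of the minimum to the maximum of $p$ on the cube $[-t-n\varepsilon,t+n\varepsilon]^d$.

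Start at $\phi\in S$. Suppose that the first $n$ steps select the coordinates in cyclic order and all have $|Z|\le\varepsilon$ and $U\le a$. Then every proposal lies in the larger cube and is accepted, and coordinate $i$ is updated $m_i\ge m$ times. Writing $h_k$ for the $k$-fold convolution of $\mathbf 1_{[-\varepsilon,\varepsilon]}$, we obtain

$$
K^n(\phi,B)\ge\Big(\frac{ac}{d}\Big)^n\int_B\prod_{i=1}^d h_{m_i}(x_i-\phi_i)\,dx .
$$

Each $h_{m_i}$ is continuous and positive on $(-m_i\varepsilon,m_i\varepsilon)$, so it has a positive minimum on $[-2t,2t]$. This proves (7). Irreducibility follows because $t$ is arbitrary, and aperiodicity because (7) holds for all large $n$. ∎
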